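# Discovering Periodically Varying Causal Relations from Temporally Aggregated Time Series: Identifiability and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal relations often have to be inferred from sums over windows of $k$ time steps, and they are usually assumed to be the same at every step. We study how far this assumption can be relaxed, and at what price. We consider a stable first-order vector autoregressive (VAR) model in $n$ variables with independent non-Gaussian noise. Each of the $k$ steps has its own causal graph, weights and noise distributions, repeated from window to window. If every variable influences itself and the weights are generic, the aggregated series determines the smallest possible $k$ and, for that $k$, all $k$ graphs. We construct and count all equivalent weight sequences of that length. If self influences are required to be positive, both $k$ and the weights are unique.

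We then prove two lower bounds for fixed $n\ge2$. For generic dense matrices and noise with infinite support and nonvanishing cumulants, moments of order $\Theta(k^{1/(2n-1)})$ are necessary and sufficient. For Gaussian mixture noise, every well-conditioned continuous family with $N$ parameters contains two opposite members that take $\exp(\Omega(N^{1/(2n)}))$ observations to distinguish, and this exponent is optimal over such families. In particular, it can take $\exp(\Omega(k^{1/(2n)}))$ observations to notice that every arrow at every step has been reversed.

## 1 INTRODUCTION

Many time series are recorded as totals over a natural cycle, such as daily returns, daily mean temperatures or annual output. The mechanisms behind them need not stay fixed during the cycle. One market may lead another in the morning and follow it in the afternoon, and temperature may act on ozone differently by day and by night. The totals are nevertheless stationary, so such variation is easy to overlook.

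Identification from low-frequency data is a classical problem (Palm & Nijman, 1984). Gong et al. (2015) and Tank et al. (2019) used non-Gaussian noise to identify VAR models from subsampled data. Gong et al. (2017) did so for aggregated data with known $k$, and left the determination of $k$ to future work. Fan et al. (2024) studied nonlinear models with large $k$, and Mlikota (2026) characterized the identified set of scalar Gaussian autoregressions. In these works the mechanism is constant within a window. The argument of Gong et al. (2017) also uses the constancy of the noise distributions, to decide which shocks belong to the same variable.

Periodic mechanisms have been studied in other settings. Gao et al. (2023) discover them from data observed at the causal frequency, and Reiter (2026) studies the identification of causal effects under temporally incomplete observations. It has long been known that aggregating a periodic autoregression gives a stationary ARMA process (Vecchia et al., 1983). The closest general theory concerns linear non-Gaussian models with latent variables. Adams et al. (2021) give conditions for identifying a sparsest latent graph, and Dai et al. (2026) characterize when two latent graphs generate the same set of distributions. There the hidden nodes are unlabelled. Here each hidden node must be assigned to a variable and a time, and we ask for the weights as well as the graph.

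The objective of this paper is to find out how much variation within a window can be recovered. Theorem 1 shows that, with self influences and generic weights, the result of Gong et al. (2017) extends to a different graph at each hidden step, and it describes the remaining ambiguity exactly. The corresponding statement for subsampling is false. Thus aggregation, usually regarded as the harder scheme, is the more informative one for this question.

We then bound how efficiently this information can be extracted. Theorem 2 determines the required order of moments for generic dense systems up to a constant factor. Theorem 3 gives a superpolynomial lower bound on the sample size under Gaussian mixture noise, the noise model used for estimation by Gong et al. (2017). Bounds of a similar form are known for Gaussian mixtures and independent component analysis in low dimension (Anderson et al., 2014). Our bound has to respect the constraints that the dynamics impose on the mixing matrix, and it holds inside every well-conditioned family.

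## 2 EFFECT OF TEMPORAL AGGREGATION ON A PERIODIC SYSTEM

Let $x_t\in\mathbb R^n$ follow

$$x_t=A_tx_{t-1}+e_t,\qquad A_{t+k}=A_t. \tag{1}$$

The noise terms $e_{t,i}$ are mutually independent, with mean zero and finite positive variance. The distribution of $e_{t,i}$ may depend on $i$ and on $t \bmod k$. We assume stability, meaning that $A_k\cdots A_1$ has spectral radius less than one, and take the periodically stationary solution. We observe

$$y_\tau=\sum_{r=1}^k x_{\tau k+r}.$$

Using averages instead of sums only rescales the noise. We call $(A,e,k)$, with $A=(A_1,\dots,A_k)$, a *representation* of $y$. Its causal graph $G_r$ at step $r$ has an edge $i\to j$ when $A_r[j,i]\ne0$.

Let $P_r$ and $Q_r$ be the effects of the noise at step $r$ on the current and the next observation. They satisfy $P_{k+1}=0$, $Q_{k+1}=P_1$, and

$$H_r=E+H_{r+1}A_{r+1}\quad(1\le r\le k),\qquad H_r=\begin{bmatrix}P_r\\Q_r\end{bmatrix},\quad E=\begin{bmatrix}I\\0\end{bmatrix}. \tag{2}$$

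We write $h_{i,r}$, $\varepsilon_i$ and $\delta_i$ for the $i$th columns of $H_r$, $E$ and $I$. Following Gong et al. (2017), we make a rank assumption on the data.

**A1.** The matrix $\Gamma_1=\mathbb E[y_{\tau+1}y_\tau^\top]$ is invertible.

Since $\Gamma_1=P_1A_1\mathbb E[x_{(\tau+1)k}y_\tau^\top]$, A1 makes $P_1$ and $A_1$ invertible in every representation. Whenever $P_1$ is invertible, put

$$F=Q_1P_1^{-1}=P_1(A_1A_k\cdots A_2)P_1^{-1},\qquad \xi_\tau=\begin{bmatrix}p_\tau\\q_\tau\end{bmatrix}=\sum_{r=1}^kH_re_{\tau k+r}.$$

The matrix $F$ has the same eigenvalues as $A_k\cdots A_1$, and the $\xi_\tau$ are i.i.d. With $m_\tau=P_1A_1x_{\tau k}$,

$$y_\tau=m_\tau+p_\tau,\qquad m_{\tau+1}=Fm_\tau+q_\tau. \tag{3}$$

Under A1, $F=\mathbb E[y_{\tau+2}y_\tau^\top]\Gamma_1^{-1}$ is common to all representations. So is the distribution of the residual process

$$z_\tau=y_\tau-Fy_{\tau-1}=p_\tau+v_{\tau-1},\qquad v_\tau=q_\tau-Fp_\tau. \tag{4}$$

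We denote the invertible map $(p,q)\mapsto(p,q-Fp)$ by $J$. In the time-invariant case $F=A^k$.

## 3 IDENTIFIABILITY OF CAUSAL RELATIONS IN $A_1,\dots,A_k$

Non-Gaussianity reveals the directions of the vectors $h_{i,r}$, but not their scales, variables or times. We recover these from (2), which says that $h_{i,r}$ equals $\varepsilon_i$ modulo the responses at step $r+1$.

### 3.1 FAITHFULNESS

Unroll the system on the nodes $(i,r)$, $1\le r\le k+1$. There is a *cross edge* $(i,m)\to(j,m+1)$ when $j\ne i$ and $A_{m+1}[j,i]\ne0$. Iterating (2) along variable $i$ gives, for $b<c$,

$$h_{i,b}=\beta_{b,c}\,\varepsilon_i+\alpha_{b,c}\,h_{i,c}+\sum_{m=b}^{c-1}\alpha_{b,m}\sum_{j\ne i}A_{m+1}[j,i]\,h_{j,m+1}, \tag{5}$$

where $\alpha_{b,m}=\prod_{l=b+1}^mA_l[i,i]$ and $\beta_{b,c}=\sum_{m=b}^{c-1}\alpha_{b,m}$.

A *section* $s\in\{1,\dots,k+1\}^n$ selects one node $(j,s_j)$ of each variable. Moving variable $i$ from $s_i$ to $r\ne s_i$ *passes* the cross edges leaving the nodes $(i,m)$ with $\min(r,s_i)\le m<\max(r,s_i)$. The move is *allowed* if all these edges end at nodes of the section. By (5), when self influences are nonzero, an allowed move makes $h_{i,r}$ a multiple of $\varepsilon_i$ modulo the responses of the section. Our faithfulness assumption says that this never happens by accident.

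**A2.** All $A_r[i,i]$ are nonzero, and the following hold for every section $s$.

- The vectors $\varepsilon_1,\dots,\varepsilon_n,h_{1,s_1},\dots,h_{n,s_n}$ form a basis of $\mathbb R^{2n}$. Let $\pi_s(h)\in\mathbb R^n$ denote the first $n$ coordinates of $h$ in this basis.
- For $r\ne s_i$, the $i$th coordinate of $\pi_s(h_{i,r})$ is nonzero. If the move of $i$ to $r$ is not allowed, another coordinate is nonzero as well.

Under A2, distinct nodes have non-proportional responses, as one sees from a section that contains only one of them.

**Proposition 1.** *Fix the noise variances and any graphs $G_1,\dots,G_k$ containing all self-loops. Then A1 and A2 hold for almost every stable choice of weights. If the graphs are equal, they also hold for almost every stable time-invariant choice.*

**Proposition 2.** *Let $(A,e,k)$ satisfy A1 and A2, and let $(A',e',k')$ generate the same distribution of $y$. Suppose all noise terms in both are non-Gaussian. Then every nonzero $h'_{i,r}$ with $r\le k'$ is proportional to some $h_{j,l}$ with $1\le l\le k+1$. Every $h_{j,l}$ with $2\le l\le k$ is proportional to some such $h'_{i,r}$.*

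### 3.2 THE EQUIVALENCE CLASS

For each variable $i$, cut $\{1,\dots,k+1\}$ between $m$ and $m+1$ whenever a cross edge leaves $(i,m)$. Call the resulting intervals the *runs* of $i$. A node $(i,r)$ is *free* if $2\le r\le k$ and no cross edge enters it. A *shuffle* permutes the free nodes within each run and fixes all other nodes. The number of shuffles is

$$S(G)=\prod_{i=1}^n\ \prod_{\text{runs }R\text{ of }i}(\text{number of free nodes in }R)!\,.$$

**Theorem 1.** *Let $(A,e,k)$ have non-Gaussian noise terms and satisfy A1 and A2. Consider all representations $(A',e',k')$ with non-Gaussian noise terms that generate the same distribution of $y$.*

*(i) We have $k'\ge k$. If $k'=k$, then $G'_r=G_r$ for every $r$.*

*(ii) Exactly $S(G)$ sequences $A'$ occur with $k'=k$, one for each shuffle.*

*(iii) If all self influences in $A$ and $A'$ are positive, then $k'=k$ and $A'=A$.*

The proofs are in Appendix A. The competing representation need not be faithful or sparse, and the noise distributions may be equal or different. Unlike Gong et al. (2017), we do require A2 of the true system.

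If $(i,r)$ and $(i,r')$ are free nodes of one run with $r<r'$, then no cross edge touches $i$ in $G_{r'}$. Hence $S(G)=1$ whenever no graph has an isolated variable, and in that case known $k$ suffices without any sign constraint.

## 4 LOWER BOUNDS FOR ESTIMATING THE CAUSAL RELATIONS

### 4.1 ORDER OF MOMENTS

Let $D(d)=\binom{2n+d-1}{d}$, and let $d_*$ be the least $d$ with $D(d)\ge n\lfloor k/2\rfloor$. For fixed $n$ we have $d_*=\Theta(k^{1/(2n-1)})$.

**Theorem 2.** *Let $n\ge2$, $k\ge3$ and $d\ge2$. Consider representations with aggregation factor $k$ and finite moments of order $d$.*

*(i) Suppose $D(d)\le n\lfloor k/2\rfloor$, which holds if $d<d_*$. For almost every $(A_3,\dots,A_k)$, the following is true whenever A1 holds, $A_2$ is invertible, and all noise terms have infinite support. Every $(A'_2,\dots,A'_k)$ sufficiently close to $(A_2,\dots,A_k)$ is part of a representation with the same joint moments of $y$ up to order $d$. Its noise terms can be taken non-Gaussian if the original ones are.*

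*(ii) Suppose $d\ge4d_*+5$. For almost every stable $A$, if A1 holds and every noise term has a nonzero cumulant of order $d$, then the joint moments of $y$ up to order $d$ determine $A$.*

The proof is in Appendix B. Below the threshold, moments place no local restriction on $k-1$ of the $k$ matrices. For instance, they cannot certify that any edge is absent from $G_2$.

### 4.2 SAMPLE SIZE

Estimation is unsurprisingly hard if the effects of early shocks die out within the window. We show that superpolynomially many observations are needed even without this.

Fix $K>1$ and a finite Gaussian mixture $\nu$ with mean zero and positive component variances. Call a representation *regular* if every noise term is a positive multiple of a variable with distribution $\nu$, the matrix $P_1$ is invertible, and

$$K^{-1}I\preceq\operatorname{Cov}(\xi_\tau)\preceq KI,\qquad \|F\|\le1-1/K.$$

A *regular family* consists of regular representations indexed by $\theta\in[-1,1]^N$, with a common $k$ and with matrices and noise scales continuous in $\theta$. Let $\mathbb P_\theta^T$ be the distribution of $y_{1:T}$, and let TV denote total variation distance. The positive constants $c,C$ depend only on $n,K,\nu$, and may change from line to line.

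**Theorem 3.** *(i) Every regular family has a parameter $\theta$, with at least $N/2$ coordinates equal to $\pm1$, such that for all $T$,*

$$\operatorname{TV}(\mathbb P^T_\theta,\mathbb P^T_{-\theta})\le CT\exp(-cN^{1/(2n)}).$$

*(ii) For each $n\ge2$ there is $\eta>0$ with the following property. For every $k\ge2$ there are matrices $A_r=(1-1/k)I+(\eta/k)B_r$, where the $B_r$ have entries in $[0,1]$, zero diagonal, no pairs of opposite edges, and in total at least $kn(n-1)/4$ entries equal to one. With all noise terms distributed as $\nu$, the systems $(A_r)_r$ and $(A_r^\top)_r$ generate distributions of $y_{1:T}$ at distance at most $CT\exp(-ck^{1/(2n)})$.*

*(iii) The exponent in (i) is optimal. For suitable $\nu$ and $K$ and infinitely many $N$, there is a regular family with $k=2N+3$ and noise distributions independent of $\theta$, in which $\operatorname{TV}(\mathbb P^T_\theta,\mathbb P^T_{-\theta})\ge1/2$ whenever $\|\theta\|_\infty=1$ and $T\ge\exp(CN^{1/(2n)}\log N)$.*

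The proof is in Appendix C. The two error probabilities of any test sum to at least $1-\operatorname{TV}$. Parts (i) and (ii) therefore apply to every method, including maximum likelihood, even when $k$, the noise distributions and the two candidate systems are known.

## 5 EXAMPLES

**A shuffle.** Let $n=1$ and $k=3$, so that $S(G)=2$. The constant sequence $A=(\frac12,\frac12,\frac12)$ is equivalent to

$$A'=(\tfrac14,-\tfrac13,-\tfrac32),\qquad (e'_1,e'_2,e'_3)=(\tfrac32e_1,\,-2e_3,\,\tfrac32e_2).$$

Both have $F=\frac18$, $p=\frac74e_1+\frac32e_2+e_3$ and $q=\frac7{32}e_1+\frac7{16}e_2+\frac78e_3$. Thus positivity cannot be dropped from Theorem 1(iii).

**Subsampling.** Let $n=2$ and $k=3$. Take a stable system in which $A_1$ and $A_3$ have positive entries, and $A_2$ is lower triangular with three positive entries. Let $\Pi$ exchange the two coordinates. The system $(\Pi A_1,\Pi A_2\Pi,A_3\Pi)$ with noise $(\Pi e_1,\Pi e_2,e_3)$ has the same values at the ends of all windows. It has positive self influences, but the arrow in $G_2$ is reversed. Subsampled data cannot separate the two systems under any noise distribution. By Theorem 1, aggregated non-Gaussian data generically can.

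**Gaussian noise.** In the proof of Theorem 2(i) with $d=2$, only the variances need to change, so Gaussian noise can be kept Gaussian. For $n\ge2$ and $k\ge4n+2$, a generic Gaussian system therefore has a $(k-1)n^2$-dimensional family of exactly equivalent systems.

**No self influences.** Let $k\ge6$ and $A_2=A_4=A_6=0$. Exchanging $(A_3,e_2,e_3)$ with $(A_5,e_4,e_5)$ leaves every window sum unchanged. Hence $G_3$ and $G_5$ cannot be told apart.

## 6 CONCLUSION

For periodic first-order systems with independent non-Gaussian noise, self influences and generic weights, aggregated data identify the causal graph at every hidden step. Weight sequences of the same length are identified exactly up to shuffles. The cost is a moment order that grows with $k$ and, for Gaussian mixture noise, a sample size that is superpolynomial in the number of free parameters. We have not determined the exact sample size for the particular systems of Theorem 3(ii). It also remains open whether heavy-tailed noise permits polynomial sample sizes.

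## APPENDIX A: PROOFS FOR SECTION 3

### A.1 Proof of Proposition 1

Each requirement follows from the nonvanishing of a rational function of the weights, and there are finitely many requirements. It suffices to show that each function is not identically zero.

For A1, take $A_r=I/2$, for which $\Gamma_1$ is a positive multiple of $I$. In particular, $P_1$ is generically invertible.

For A2, multiply the lower blocks of all $H_r$ by $P_1^{-1}$. This changes neither $E$ nor the coordinates $\pi_s$. Take $A_r=\operatorname{diag}(a_1,\dots,a_n)+tB_r$, where $a_j>0$ and $B_r$ is the 0–1 matrix of the cross edges of $G_r$. This choice is time invariant if the graphs are equal. At $t=0$,

$$h_{j,r}=a_j^{k+1-r}\begin{bmatrix}\rho_{j,r}\delta_j\\ \delta_j\end{bmatrix},\qquad \rho_{j,r}=\sum_{l=1}^{k+1-r}a_j^{-l}.$$

So the basis condition holds, and $\pi_s(h_{j,r})=\gamma_{j,r}\delta_j$ with $\gamma_{j,r}=a_j^{k+1-r}(\rho_{j,r}-\rho_{j,s_j})$. This is nonzero for $r\ne s_j$.

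Now suppose the move of $i$ to $r$ passes an edge $(i,m_0)\to(j,m_0+1)$ with $s_j\ne m_0+1$. Apply the $j$th coordinate of $\pi_s$ to (5), with $\{b,c\}=\{r,s_i\}$. Up to a nonzero factor, the $j$th coordinate of $\pi_s(h_{i,r})$ equals

$$t\sum_{m=b}^{c-1}a_i^{m-b}B_{m+1}[j,i]\,\gamma_{j,m+1}+O(t^2).$$

The sum is a polynomial in $a_i$ whose term $m=m_0$ is nonzero. Hence this coordinate does not vanish identically. ∎

### A.2 Proof of Proposition 2

We use the classical argument behind the identifiability of overcomplete independent component analysis. It rests on three facts (Kagan et al., 1973).

1. If continuous functions of pairwise non-proportional linear forms sum to a polynomial near the origin, each is a polynomial near zero.
2. A distribution whose log characteristic function is a polynomial near zero is Gaussian, possibly degenerate (Marcinkiewicz).
3. Independent summands of a Gaussian variable are Gaussian (Cramér).

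By A1, the two representations share $F$ and $J$. Let $\Delta(a,b)$ be the difference of their log characteristic functions of $J\xi_\tau$, near the origin. By (4), equality of the distributions of $(z_1,z_2)$ gives

$$\Delta(0,a)+\Delta(a,b)+\Delta(b,0)=0, \tag{6}$$

and setting $b=0$ gives

$$\Delta(0,a)+\Delta(a,0)=0. \tag{7}$$

Group the noise terms of both representations by the line spanned by their column $Jh$ or $Jh'$, omitting zero columns. Then $\Delta(w)=\sum_\lambda f_\lambda(\lambda^\top w)$, with one representative $\lambda$ per line.

Call $\lambda$ *mixed* if both of its blocks are nonzero. The first and third terms of (6) involve only linear forms in $a$ alone or in $b$ alone. By fact 1, $f_\lambda$ is therefore a polynomial for each mixed $\lambda$. Applying fact 1 to (7) then shows that $f_{(u,0)}+f_{(0,u)}$ is a polynomial for each direction $u\in\mathbb R^n$, where missing terms are zero.

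Suppose a mixed line, or a pair of lines $\{(u,0),(0,u)\}$, were used by only one representation. Then a nontrivial linear combination of its noise terms would have a polynomial log characteristic function near zero. This contradicts facts 2 and 3. So both representations use the same mixed lines and the same pairs.

Finally, $Jh_{j,1}=(P_1\delta_j,0)$ and $Jh_{j,k+1}=(0,P_1\delta_j)$. For $2\le l\le k$, the vector $Jh_{j,l}$ is mixed, by A2 applied to the sections $(k+1,\dots,k+1)$ and $(1,\dots,1)$. Both claims follow. ∎

### A.3 Proof of Theorem 1

**Step 1: every competing representation is a sequence of allowed moves.** We construct sections $\sigma(r)=(\sigma_1(r),\dots,\sigma_n(r))$ for $r=k'+1,\dots,1$, whose responses span the column space of $H'_r$. Start with $\sigma_i(k'+1)=k+1$. This works because both $H'_{k'+1}$ and $H_{k+1}$ span $\{p=0\}$.

Given $s=\sigma(r+1)$, recursion (2) for $A'$ gives $\pi_s(h'_{i,r})=\delta_i$. By Proposition 2, $h'_{i,r}$ is a nonzero multiple of some $h_{j,l}$, and necessarily $l\ne s_j$. By A2, $j=i$ and the move to $l$ is allowed. Put $\sigma_i(r)=l$ and write

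$$h'_{i,r}=\mu_{i,r}\,h_{i,\sigma_i(r)}. \tag{8}$$

Both $H'_1$ and $H_1$ span $\{q=Fp\}$, so $\sigma_i(1)=1$ by A2. Since $Q'_{k'+1}=P'_1$, equation (8) also holds at $r=k'+1$, with $\mu_{i,k'+1}=\mu_{i,1}$.

Distinct nodes have non-proportional responses. The second claim of Proposition 2 therefore shows that each $\sigma_i$ maps $\{1,\dots,k'+1\}$ onto $\{1,\dots,k+1\}$. Hence $k'\ge k$.

**Step 2: the moves determine the weights.** Apply (5) with $\{b,c\}=\{\sigma_i(r),\sigma_i(r+1)\}$, and abbreviate $\alpha=\alpha_{b,c}$ and $\beta=\beta_{b,c}$. The cross terms belong to the section $\sigma(r+1)$. Comparing coefficients with (2) for $A'$ gives

$$\big(\mu_{i,r},\ A'_{r+1}[i,i]\big)=\begin{cases}\big(1/\beta,\ \ \alpha\,\mu_{i,r}/\mu_{i,r+1}\big)&\text{if }\sigma_i(r)<\sigma_i(r+1),\\[2pt] \big(-\alpha/\beta,\ \ \alpha^{-1}\mu_{i,r}/\mu_{i,r+1}\big)&\text{if }\sigma_i(r)>\sigma_i(r+1).\end{cases} \tag{9}$$

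Thus $\sigma$ determines every $H'_r$. These matrices have full column rank, so $\sigma$ determines $A'$ through (2). The identity gives $A'=A$.

Suppose all self influences in $A$ and $A'$ are positive. Then $\alpha,\beta>0$, and (9) shows that the sign of $\mu_{i,r}$ does not depend on $r$. All moves of variable $i$ therefore have the same direction. So $\sigma_i$ is strictly increasing and onto, which forces $k'=k$ and $\sigma_i(r)=r$. This proves (iii).

**Step 3: if $k'=k$, then $\sigma$ is a shuffle.** Each $\sigma_i$ is now a bijection fixing $1$ and $k+1$. Consider a cross edge $(i,m)\to(j,m+1)$. The move from $\sigma_i(r+1)$ to $\sigma_i(r)$ can pass it only if $\sigma_j(r+1)=m+1$, which holds for just one $r$. Variable $i$ travels from $k+1$ to $1$, so it passes the edge exactly once. For that $r$,

$$\sigma_i(\{r+1,\dots,k+1\})=\{m+1,\dots,k+1\}.$$

Counting gives $r=m$. Thus $\sigma_i$ respects every cut between runs, and $\sigma_j$ fixes the endpoint $m+1$ of the edge. So $\sigma$ is a shuffle.

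**Step 4: every shuffle occurs and preserves the graphs.** Let $\sigma$ be a shuffle, and consider the move of $i$ from the section $\sigma(r+1)$ to $\sigma_i(r)$.

- If no cross edge leaves $(i,r)$, the move stays within a run and passes no cross edge.
- Otherwise it goes from the run starting at $r+1$ to the run ending at $r$, and passes exactly the edges leaving $(i,r)$. Their endpoints $(j,r+1)$ are not free, so $\sigma_j(r+1)=r+1$.

In both cases the move is allowed. By (5) and A2, we can choose nonzero $\mu_{i,r}$ in (8) such that $\pi_{\sigma(r+1)}(h'_{i,r})=\delta_i$. Put $\mu_{i,k+1}=\mu_{i,1}$. Then $H'_r=E+H'_{r+1}A'_{r+1}$ for a unique $A'_{r+1}$, and we set $A'_1=A'_{k+1}$. By (5), $A'_{r+1}$ has the same nonzero pattern as $A_{r+1}$.

Since $P'_{k+1}=0$ and $Q'_{k+1}=P'_1$, the $H'_r$ are the response matrices of $A'$. Also $F'=Q'_1(P'_1)^{-1}=F$, so $A'$ is stable. The noise

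$$e'_{\tau k+r,\,i}=e_{\tau k+\sigma_i(r),\,i}\,/\,\mu_{i,r}$$

gives $\xi'_\tau=\xi_\tau$, and hence $y'=y$ by (3). Different shuffles give different response matrices, and therefore different $A'$. This proves (i) and (ii). ∎

## APPENDIX B: PROOF OF THEOREM 2

For $r\le k$, let $\hat H_r$ have upper block $P_r$ and lower block $A_k\cdots A_{r+1}$. Then $H_r=\operatorname{diag}(I,P_1A_1)\hat H_r$, both blocks of $\hat H_k$ equal $I$, and two steps of the recursion give

$$\hat H_{r-2}=[E,\ \hat H_r]\begin{bmatrix}I+A_{r-1}\\A_rA_{r-1}\end{bmatrix}. \tag{10}$$

Split the columns of $\hat H_2,\dots,\hat H_k$ into two classes by the parity of $k-r$. The class containing $\hat H_k$ has $n\lfloor k/2\rfloor$ vectors, and the other has no more.

**Lemma 1.** *For almost every $(A_3,\dots,A_k)$ and every $m\ge1$, the $m$th tensor powers of a class with $L$ vectors have rank $\min(L,D(m))$.*

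*Proof.* Tensor powers span the space of symmetric tensors, which has dimension $D(m)$. So a generic list of $L$ vectors has the stated rank. An invertible linear map takes its first $n$ vectors to the columns of $\hat H_k$, or of $\hat H_{k-1}$ with $A_k=I$.

Suppose the lower block of $\hat H_r$ is invertible. Then (10) attains a dense set of values of $\hat H_{r-2}$ with $A_{r-1}$ and $A_r$ invertible, and the new lower block is again invertible. So the class can approximate our list arbitrarily well. The relevant minor is therefore a nonzero polynomial in $(A_3,\dots,A_k)$. ∎

**Proof of (i).** Given $A'_2,\dots,A'_k$, which determine $P'_1$, set

$$A'_1=(P'_1)^{-1}FP'_1(A'_k\cdots A'_2)^{-1}.$$

Then $F'=F$, so $A'$ is stable, and $A'_1$ is close to $A_1$. By (3), it suffices to match the cumulant tensors of $\xi_\tau$ of orders $2\le m\le d$. These are

$$\sum_{i,r}\kappa_m(e_{r,i})\,h_{i,r}^{\otimes m},$$

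where $\kappa_m$ denotes the $m$th cumulant. By Lemma 1, the linear map from the noise cumulants to this tensor is onto. It depends continuously on the matrices. So the tensors can be matched under $A'$ by noise cumulants that tend to the original ones as $A'\to A$.

It remains to realize these cumulants. Let $\mathbb Q$ be one of the noise distributions. Its support is infinite, so $1,x,\dots,x^d$ are linearly independent in $L^1(\mathbb Q)$. Hence the map $g\mapsto(\int x^jg\,d\mathbb Q)_{j=0}^d$ from bounded functions to $\mathbb R^{d+1}$ is onto, and it has a linear right inverse. Every sufficiently small change of the moments of orders $2,\dots,d$ is thus realized by a mean-zero distribution $(1+g)\mathbb Q$ with $\|g\|_\infty$ small. A non-Gaussian $\mathbb Q$ stays non-Gaussian under a small enough change. ∎

**Proof of (ii).** We may assume that A2 and Lemma 1 hold, that all graphs are complete, and that all $A_r$ are invertible. Let $W$ be the set of the $n(k-1)$ vectors $Jh_{i,r}$ with $2\le r\le k$. They are mixed and pairwise non-proportional, and within each class their $d_*$th powers are independent.

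We first show that their powers of order $m=2d_*+1$ are jointly independent. Fix $w\in W$, and let $W_0$ be the class not containing $w$. Some form of degree $d_*$ vanishes on the rest of the class of $w$, but not at $w$. We also need a form of degree $d_*+1$ that vanishes on $W_0$ but not at $w$.

- If $w^{\otimes d_*}$ is outside the span of the powers of $W_0$, there is such a form of degree $d_*$. Multiply it by a linear form that is nonzero at $w$.
- Otherwise, choose $w_0\in W_0$ with a nonzero coefficient in the expansion of $w^{\otimes d_*}$. A form of degree $d_*$ that isolates $w_0$ within $W_0$ is nonzero at $w$. Multiply it by a linear form vanishing at $w_0$ but not at $w$.

The product of the two forms has degree $m$ and isolates $w$ within $W$. This proves independence.

Next we recover $W$ by tensor decomposition, as in Goyal et al. (2014). Let $A'$ belong to a representation with the same moments up to order $d$, so that $F'=F$. By (4), any joint cumulant involving coordinates of both $p_1$ and $v_1$ equals the corresponding cumulant of $z_1$ and $z_2$. Contract the order-$d$ cumulant tensor of $J\xi_1$ with generic vectors $(a,0)$ and $(0,b)$. Both representations give the same tensor

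$$\sum_{w\in W}c_w\,w^{\otimes m}\otimes w^{\otimes m}\otimes w^{\otimes(d-2-2m)},\qquad c_w\ne0.$$

The first two families of factors are linearly independent. The third is pairwise non-proportional, since $d-2-2m\ge1$. By the theorem of Kruskal (1977), such a tensor has rank $|W|$, and its decomposition into $|W|$ rank-one terms is unique. The competing representation supplies at most $|W|$ terms, because the lower block of $JH'_1$ is zero. So its columns at steps $2,\dots,k$ agree with ours up to order and scale.

For complete graphs, the only allowed moves from the section $(r+1,\dots,r+1)$ go to $r$. Steps 1 and 2 of Appendix A.3 then give $H'_r=H_r$ for $r=k,\dots,2$. Hence $A'_r=A_r$ for $3\le r\le k$. Both $A_2$ and $A'_2$ solve $(Q_2-FP_2)X=F$, and $F$ is invertible, so they agree. Finally, $P'_1=P_1$ and $Q_k=P_1A_1$ give $A'_1=A_1$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Antipodal arguments are a standard source of lower bounds in approximation theory (DeVore et al., 1989). We use the following standard variant of the Borsuk–Ulam theorem (see Matoušek, 2003).

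**Lemma 2.** *If $\Psi:[-1,1]^N\to\mathbb R^L$ is continuous and $L<N$, then $\Psi(\theta)=\Psi(-\theta)$ for some $\theta$ with at least $N-L$ coordinates equal to $\pm1$.*

*Proof.* The union of the $L$-dimensional faces of the cube is centrally symmetric. It is $(L-1)$-connected, being the $L$-skeleton of a contractible complex. So an odd continuous map from the sphere $S^L$ into it can be built one dimension at a time, by extending over a hemisphere and reflecting. Compose this map with $\theta\mapsto\Psi(\theta)-\Psi(-\theta)$. By the Borsuk–Ulam theorem, every odd continuous map $S^L\to\mathbb R^L$ has a zero. ∎

**Proof of (i).** We may assume that $N$ is large. The distribution $\nu$ is the convolution of a nondegenerate centered Gaussian with a centered sub-Gaussian distribution. By regularity, we can therefore write $\xi_\tau=\zeta_\tau+g_\tau$ in distribution, with $g_\tau\sim\mathcal N(0,c_0I)$ independent of $\zeta_\tau$. Here $c_0>0$ depends only on $K$ and $\nu$, and $\zeta_\tau$ retains a Gaussian summand with covariance at least $c_0I$. Its tails and characteristic function $\varphi_\theta$ satisfy

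$$\Pr(|\zeta_\tau|\ge R)\le Ce^{-cR^2},\qquad |\varphi_\theta(w)|\le e^{-c|w|^2},$$

and $\varphi_\theta(w)$ is continuous in $\theta$.

Let $\Psi(\theta)$ list the entries of $F(\theta)$, together with the real and imaginary parts of $\varphi_\theta(\pi l/R)$ for all $l\in\mathbb Z^{2n}$ with $\|l\|_\infty\le R^2$. Its dimension is at most $n^2+2(2R^2+1)^{2n}$. This is at most $N/2$ when $R^2$ is a small constant multiple of $N^{1/(2n)}$. Take $\theta$ from Lemma 2, and use primes for $-\theta$.

Reduce $\zeta_\tau$ and $\zeta'_\tau$ modulo $2R$ into $[-R,R)^{2n}$. This changes them with probability at most $Ce^{-cR^2}$. The reduced distributions have Fourier coefficients $\varphi_{\pm\theta}(\pi l/R)$, which agree for $\|l\|_\infty\le R^2$. Therefore

$$\operatorname{TV}(\zeta_\tau,\zeta'_\tau)\le Ce^{-cR^2}+\sum_{\|l\|_\infty>R^2}e^{-c|l|^2/R^2}\le Ce^{-cR^2}.$$

Couple $\zeta_\tau$ and $\zeta'_\tau$ maximally, independently over $\tau$. By Cauchy–Schwarz, $\mathbb E|\zeta_\tau-\zeta'_\tau|\le Ce^{-cR^2}$. Both systems have the same $F$, and by (3),

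$$y_\tau=p_\tau+\sum_{j\ge0}F^jq_{\tau-1-j}.$$

Use the same $g_\tau$ in both systems. Condition on all $\zeta_\tau$ and $\zeta'_\tau$, and on the lower blocks of all $g_\tau$. Then $y_{1:T}$ and $y'_{1:T}$ are Gaussian with covariance $c_0I$. Since $\sum_j\|F^j\|\le K$, the expected distance between their means is at most $CTe^{-cR^2}$. The total variation distance between two such Gaussians is at most a constant times the distance between their means. Averaging proves (i). ∎

**Proof of (ii).** Use one coordinate $\theta_{r,ij}$ for each step $r$ and each pair $i<j$, so that $N=kn(n-1)/2$. Put

$$B_r[j,i]=\max(\theta_{r,ij},0),\qquad B_r[i,j]=\max(-\theta_{r,ij},0).$$

Then $A_r(-\theta)=A_r(\theta)^\top$. Multiply all noise terms by $k^{-3/2}$, which does not affect total variation. By (i), it remains to check regularity with $K$ independent of $k$.

Let $a=1-1/k$ and $\lambda_r=a^{k+1-r}$. A product of $l\le k$ transition matrices differs from $a^lI$ by at most $e^{n\eta}-1$ in norm. So, uniformly in $k$, $r$ and $\theta$,

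$$P_r/k=(1-\lambda_r)I+O(\eta),\qquad Q_r/k=(1-a^k)\lambda_rI+O(\eta),\qquad F=a^kI+O(\eta).$$

Here $1/4\le a^k\le1/e$. Up to the variance of $\nu$ and an error $O(\eta)$, the covariance of $\xi_\tau$ is

$$\Big(\frac1k\sum_{r=1}^kw_rw_r^\top\Big)\otimes I,\qquad w_r=\big(1-\lambda_r,\ (1-a^k)\lambda_r\big)^\top.$$

The $2\times2$ factor is positive definite for each $k\ge2$. As $k\to\infty$, it converges to the Gram matrix of the linearly independent functions $1-e^{-t}$ and $(1-e^{-1})e^{-t}$ on $[0,1]$. Its eigenvalues are thus bounded above and away from zero. A small $\eta=\eta(n)$ gives regularity. ∎

**Proof of (iii).** Let $\nu$ be the distribution of a standard Gaussian plus an independent centered Bernoulli$(2/3)$ variable. The cumulants of a Bernoulli variable with odds $t$ satisfy $\kappa_1=t/(1+t)$ and $\kappa_{m+1}=t\,d\kappa_m/dt$. By induction, $\kappa_m=tR_m(t)/(1+t)^m$ for an integer polynomial $R_m$ with $R_m(0)=1$. Since $R_m(2)$ is odd, $|\kappa_m(\nu)|\ge3^{-m}$ for all $m\ge2$.

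Let $M\ge2$, $N=M^{2n}$ and $k=2N+3$. The choice $A_{r-1}=A_r=-I$ in (10) gives $\hat H_{r-2}=\hat H_r$. By (10), we may therefore prescribe $\hat H_1,\hat H_3,\dots,\hat H_{k-2}$ arbitrarily in a fixed neighborhood of $\hat H_k$, and $A_2,\dots,A_k$ depend continuously on this choice. Take $\hat H_1=\hat H_k$ and $A_1=I/2$, so that $P_1=I$ and $F=I/2$.

At the $N$ steps $r=3,5,\dots,k-2$, vary only the first column. Then $w_r=Jh_{1,r}$ can range over a fixed cube in $\mathbb R^{2n}$ on which coordinates $1$ and $n+1$ are bounded away from zero. Place the $w_r$ at the points of an $M\times\dots\times M$ grid inside this cube, with spacing $\omega=c/M$. Displace the last coordinate of $w_r$ by $\theta_r\omega/4$.

Give the corresponding $N$ noise terms scale $N^{-1/2}$. We first take all other scales to be zero. The covariance and cumulant bounds below persist, uniformly in $\theta$, when those scales are positive and small enough.

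The undisplaced grid has standard deviation $\omega\sqrt{(M^2-1)/12}$ in every direction. The displacements reduce this by at most one half. So the family is regular for some $K$ independent of $M$.

Suppose $|\theta_r|=1$, and put $w^*=w_r(\theta)$. Consider the other $2N-1$ points of the systems $\theta$ and $-\theta$. Each either differs from $w^*$ by at least $\omega$ in one of the first $2n-1$ coordinates, which take $M$ values each, or is one of $2M-1$ points differing from $w^*$ only in the last coordinate, by at least $\omega/2$. So a product of $O(M)$ affine factors vanishes at all of them and not at $w^*$.

Multiply this product by coordinates $1$ and $n+1$, and call the result $f$. It has degree $O(M)$, coefficients at most $C^M$, and $|f(w^*)|\ge M^{-CM}$. The sum $\sum_lf(w_l)$ differs between the two systems by $f(w^*)$.

Every monomial of $f$ involves both blocks. By (4), the sum over $l$ of such a monomial of degree $m$ equals $N^{m/2}/\kappa_m(\nu)$ times a joint cumulant of $(z_1,z_2)$. Hence some joint cumulant of order $O(M)$ differs between the systems by at least $M^{-CM}$.

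Moments of $(z_1,z_2)$ of order $j$ are bounded by $(Cj)^j$. The formula expressing cumulants in terms of moments then shows that some monomial $Z$ in $(z_1,z_2)$, of degree $O(M)$, satisfies $|\mathbb E_\theta Z-\mathbb E_{-\theta}Z|\ge M^{-CM}$. By Cauchy–Schwarz,

$$|\mathbb E_\theta Z-\mathbb E_{-\theta}Z|^2\le2\,(\mathbb E_\theta Z^2+\mathbb E_{-\theta}Z^2)\operatorname{TV}\big((z_1,z_2),(z'_1,z'_2)\big).$$

So this distance is at least $M^{-CM}$. The pairs $(z_{3j+1},z_{3j+2})$ are i.i.d., and they are the same function of $y$ in both systems. Therefore $M^{CM}\le\exp(CN^{1/(2n)}\log N)$ observations raise the distance to at least $1/2$. ∎
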